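# A Short Proof of a Corrected Large Deviation Theorem for Multinomial Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 2.2 of Mirakhmedov (2022) asserts a Cramér expansion for the tails of a sum of functions of multinomial cell frequencies, under a bound on the cumulants of the summands. We show that it is false as printed. We then prove the expansion, in the same zone and with the same remainder, under two added conditions. The scale in the cumulant bound must dominate the standard deviation of each summand, and the zone must obey an explicit bound. The second condition follows from the first if the functions are non-random and the $N$ cells have probabilities $O(1/\min(n,N))$, where $n$ is the sample size. The original non-negativity and mixed-moment hypotheses are not needed. The proof consists of one saddle-point estimate and a change of measure.

**Key words and phrases.** Cramér series, large deviations, multinomial distribution, Poisson distribution, saddle point.

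**MSC:** 60F10, 62E20.

## 1. Introduction

Let $n$ particles fall independently into $N$ cells with probabilities $p_1,\dots,p_N$, and let $\eta_m$ count the particles in cell $m$. We study the tails of
$$R_N=\sum_{m=1}^N h_m(\eta_m)$$
as $n\to\infty$. The number $N$, the probabilities and the real kernels $h_m$ may depend on $n$. Random kernels are allowed if they are independent of each other and of the frequencies. Power-divergence statistics and occupancy counts have this form.

For $n\asymp N$, Cramér expansions under an exponential moment condition are due to Sirajdinov et al (1989) and Ivchenko and Mirakhmedov (1995). Mirakhmedov (2020, 2021, 2022) considered general models and heavier tails. His proof of Theorem 2.2 in the last paper compares the cumulants of $R_N$ with those of its Poisson analogue, and then applies a lemma from Saulis and Statulevičius (1991). That lemma has a long proof of its own; see Döring et al (2021, Section 7).

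The comparison, Proposition 5.1 of Mirakhmedov (2022), is incorrect. For $h_m(x)=x$ the statistic is constant, whereas every cumulant of its Poisson analogue equals $n$. We show that the theorem itself also fails, so it cannot be proved as printed. We prove it under corrected hypotheses, by estimating the Laplace transform of a truncated statistic in a complex disc. Accuracy within a bounded factor suffices, and the only approximation theorem we use is Esseen's smoothing inequality.

The tools are classical. The integral for a conditional transform is due to Bartlett (1938). Moving its contour to a saddle point is familiar from Jacquet and Szpankowski (1998) and, for conditional large deviations, from Gamboa et al (2007). Truncated exponential series are used by Saulis and Statulevičius (1991). Our last step is Cramér's change of measure, in the form used by Statulevičius (1966) and Hwang (1996).

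Section 2 states the results, Section 3 discusses applications, and Section 4 contains the proofs. Two standard Assertions are proved in the Appendix.

Below, $\xi_m\sim Poi(np_m)$ are independent of each other and of the kernels, and $p_{\max}=\max p_m$. We write $\Phi$ for the standard normal distribution function, $\mathcal C_s$ for the $s$th cumulant and $\|\cdot\|$ for the $L^2$ norm. Positive constants $c,C$ may change from line to line and depend only on the constants in the hypotheses. We always take $n$ large.

## 2. General Results

Put
$$A_N=\sum Eh_m(\xi_m),\qquad \tau_n=\frac1n\sum \operatorname{cov}(h_m(\xi_m),\xi_m),$$
$$\tilde\sigma_N^2=\sum \operatorname{Var}h_m(\xi_m),\qquad \sigma_N^2=\tilde\sigma_N^2-n\tau_n^2 .$$
Assume $\sigma_N>0$, and define
$$H_m=\frac{h_m(\xi_m)-Eh_m(\xi_m)}{\sigma_N},\qquad Y_m=\frac{\xi_m-np_m}{\sqrt n},\qquad \alpha=\sum EH_mY_m,$$
$$X_m=H_m-\alpha Y_m,\qquad \rho=\sum EH_m^2=\tilde\sigma_N^2/\sigma_N^2=1+\alpha^2 .$$

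Let $\kappa_{il}$ be the joint cumulants of $(\sum X_m,\sum Y_m)$. The formal series $\mathcal K(z,w)=\sum\kappa_{il}z^iw^l/(i!\,l!)$ begins with $(z^2+w^2)/2$. The *Cramér series* $x^3(\mu_{0n}+\mu_{1n}x+\cdots)$ is the stationary value of $\mathcal K(z,w)-zx+x^2/2$ in $(z,w)$. Thus $\mu_{jn}$ involves only cumulants of order at most $j+3$, and
$$\mu_{0n}=\kappa_{30}/6,\qquad \mu_{1n}=\kappa_{40}/24-(\kappa_{30}^2+\kappa_{21}^2)/8 .$$
(Mirakhmedov (2022) prints the term $\kappa_{21}^2$ without its factor $-1/8$.)

Given a fixed $\nu\ge0$, numbers $V_n>0$ and integers $k_n$, set
$$W_n=\frac{\sigma_N^3}{V_n\tilde\sigma_N^2},\qquad \Upsilon_n=\min\big(W_n^{1/(1+2\nu)},k_n^{1/2}\big),\qquad \Delta_n^2=\min\Big(n,\frac1{\rho\, p_{\max}}\Big).$$
With $k=\lfloor\Upsilon_n^2/2\rfloor$ and $1/0=\infty$, let
$$M_{\nu,n}(x)=\sum_{0\le j\le k-3,\ \ j<1/\nu-1}\mu_{jn}x^{j+3}.$$
In particular, $M_{\nu,n}=0$ for $\nu\ge1$. For $\nu=0$ we stop at degree $k$ because only finitely many moments will be assumed. Consider four conditions.

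**(i)** The kernels are non-negative and, for some integers $a,b\ge0$,
$$E(\xi_m-np_m)^2h_m^s(\xi_m)=O\big(s^a(np_m)^bEh_m^s(\xi_m)\big),\qquad 3\le s\le k_n,$$
$$k_n=o\Big(\min\big(p_{\max}^{-1},(n^{1-b}p_{\max}^{-b})^{1/(1+\max(1,a))}\big)\Big).$$

**(ii)** $|\mathcal C_s(h_m(\xi_m))|\le (s!)^{1+\nu}V_n^{s-2}\operatorname{Var}h_m(\xi_m)$ for all $m$ and $3\le s\le k_n$.

**(iii)** $\max_m\operatorname{Var}h_m(\xi_m)=O(V_n^2)$.

**(iv)** $\Upsilon_n^{1+2\nu^*}=O(\Delta_n)$, where $\nu^*=\max(0,\min(\nu,1-\nu))$.

**Theorem 2.1.** *Let $\Upsilon_n\to\infty$ and let (ii), (iii), (iv) hold. Then, uniformly in $0\le x\le c\Upsilon_n$,*
$$P\{R_N>A_N+x\sigma_N\}=(1-\Phi(x))\,e^{M_{\nu,n}(x)}\Big(1+O\Big(\frac{1+x}{\Upsilon_n}\Big)\Big),\tag{2.1}$$
$$P\{R_N<A_N-x\sigma_N\}=\Phi(-x)\,e^{M_{\nu,n}(-x)}\Big(1+O\Big(\frac{1+x}{\Upsilon_n}\Big)\Big),\tag{2.2}$$
$$|M_{\nu,n}(\pm x)|\le Cx^3/W_n.\tag{2.3}$$

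Theorem 2.2 of Mirakhmedov (2022) asserts these relations for $x=o(\Upsilon_n)$, with the weaker bound $Cx^3/W_n^{1/(1+2\nu)}$ in (2.3). Its hypotheses are (i), with two pairs $(a,b)$ allowed, and (ii). They do not suffice.

**Proposition 2.1.** *(a) There is a uniform model with non-random kernels in which (i) and (ii) hold and $\Upsilon_n\to\infty$, but (2.1) or (2.2) fails at $x=0$.*

*(b) There is a model in which (i), (ii), (iii) hold with $\nu=1/3$ and $\Upsilon_n\to\infty$, but (2.1) fails for some $x=o(\Upsilon_n)$.*

Thus (iv) cannot be omitted from Theorem 2.1, although we do not claim that it is the weakest possible condition. In the usual models it is automatic. Then (iii) is the only addition, and part (a) shows that it cannot be omitted.

**Corollary 2.1.** *If the kernels are non-random and $p_{\max}\min(n,N)=O(1)$, then Theorem 2.1 holds without (iv).*

**Corollary 2.2.** *Let $\nu=0$ or $\nu\ge1$. Then (iv) may be replaced by $\Upsilon_n^2=O(\min(n,p_{\max}^{-1/2}))$, with one proviso. If $\nu=0$ and $\rho>\Upsilon_n^2$, then $M_{0,n}$ is computed after replacing at most $4\Upsilon_n^2$ kernels by constants.*

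The proof also gives the theorem of Ivchenko and Mirakhmedov (1995), with the remainder as stated in Mirakhmedov (2021).

**Corollary 2.3.** *Let $n\asymp N$, $Np_{\max}\le C$, $\sigma_N^2\ge cN$ and $\max_m Ee^{c|h_m(\xi_m)|}\le C$. Then $|\mu_{jn}|\le(C/\sqrt N)^{j+1}$ for all $j$, and (2.1), (2.2) hold with $\Upsilon_n=\sqrt N$ and the whole Cramér series.*

## 3. Application to the Power Divergence and Count Statistics

In every application of his Theorem 2.2, Mirakhmedov (2022) derives (ii) from Bernstein's moment condition
$$|E(h_m(\xi_m)-Eh_m(\xi_m))^s|\le(s!)^{1+\nu}(CV_n)^{s-2}\operatorname{Var}h_m(\xi_m).$$
The case $s=4$ implies (iii), since the fourth central moment is at least the squared variance.

**3.1. Sparse and very sparse models.** In his Theorems 3.1, 3.3 and 3.4 the kernels are non-random and $p_{\max}\min(n,N)=O(1)$. Corollary 2.1 can therefore replace his Theorem 2.2 there.

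**3.2. Dense and general models.** In his Theorems 3.2, 4.4, 4.7 and 4.8 one has $\nu\in\{0,1\}$ and $k_n=O(\min(n,p_{\max}^{-1/2}))$, so Corollary 2.2 can replace it, subject to the proviso. Here and in 3.1 we make no claim about the other computations in those theorems, such as the approximations to $A_N$ and $\sigma_N$.

**3.3. Count statistics.** Indicator kernels satisfy (ii) for all $s$, and also (iii), with $\nu=0$ and $V_n=C$. To see this, assume by symmetry that the success probability $\theta$ is at most $1/2$, and apply Cauchy's estimate to $\log(1+\theta(e^z-1))$. Suppose that $p_{\max}\min(n,N)=O(1)$ and $\sigma_N^3/\tilde\sigma_N^2\to\infty$. For the number of cells holding exactly $r$ particles, Corollary 2.1 then gives the zone $x\le c\sigma_N^3/\tilde\sigma_N^2$. The restriction $x=o(n^{1/4})$ in his Theorem 4.7 is not needed in this case.

## 4. Proofs

We drop the index $n$ from $W,\Upsilon,\Delta,\mu_j$, and put $\delta=V_n/\sigma_N=1/(\rho W)$ and $S=\sum\xi_m$. The vector $(\eta_m)$ has the law of $(\xi_m)$ given $S=n$. By Stirling's formula,
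$$P\{S=n\}\sim(2\pi n)^{-1/2},\qquad \max_jP\{Poi(\lambda)=j\}\le C\lambda^{-1/2}.\tag{4.1}$$
Hence, for a set $I$ of cells of total probability at most $1/2$,
$$P\{(\eta_m)_{m\in I}\in\cdot\}\le C\,P\{(\xi_m)_{m\in I}\in\cdot\}.\tag{4.2}$$

The moments of a centred variable $Z$ are
$$EZ^s=\sum_j\frac{s!}{j!}\sum_{s_1+\dots+s_j=s,\ s_i\ge2}\ \prod_i\frac{\mathcal C_{s_i}(Z)}{s_i!}.\tag{4.3}$$
There are at most $2^{s-2}$ terms, and $\prod s_i!\le s!$. So (ii) and (iii) give, with $d_m=\|H_m\|$ and $2\le s\le k_n$,
$$|EH_m^s|\le(s!)^{1+\nu}(C\delta)^{s-2}d_m^2,\qquad \|H_m\|\le d_m\le C\delta,\qquad\sum d_m^2\le C\rho.\tag{4.4}$$
The proof of Theorem 2.1 uses (ii) and (iii) only through (4.4).

By (4.4), $\sum E|H_m|^3\le\sum\|H_m\|\,\|H_m^2\|\le C/W$. Also $E|\xi_m-np_m|^{3/2}\le\sqrt2\,np_m$, by Cauchy–Schwarz and $E|\xi_m-np_m|\le2np_m$. Hölder's inequality yields
$$|\alpha|^3\le\Big(\sum E|H_m|^3\Big)\Big(\sum E|Y_m|^{3/2}\Big)^2\le C\sqrt n/W.\tag{4.5}$$

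**Lemma 4.1.** *Let $3\le q\le k_n/2$, $D=D_q=\min(W/q^\nu,\Delta)$ and $f_m=\sum_{s=0}^q(zH_m)^s/s!$. For complex $|z|,|w|\le cD$, the function*
$$K(z,w)=\sum_m\log Ef_me^{(w-\alpha z)Y_m}$$
*is analytic, and*
$$K(z,w)=\frac{z^2+w^2}2+O\Big(\frac{|z|^3}W+\frac{|w|^3}D\Big).\tag{4.6}$$

**Proof.** Put $v=w-\alpha z$ and $t_m=|z|d_m+|v|\sqrt{p_m}$. By the definition of $D$ and (4.5), the numbers $t_m$, $\delta|z|q^\nu$ and $|v|/\sqrt n$ are small when $c$ is small.

By (4.4), $\|H_m^s\|\le(s!)^{1+\nu}(C\delta)^{s-1}d_m$ for $s\le q$. Summing geometric series gives
$$\|f_m-1-zH_m\|\le C\delta|z|^2d_m,\qquad |Ef_m-1-z^2EH_m^2/2|\le C\delta|z|^3d_m^2 .$$

Let $\ell_m=e^{vY_m}/Ee^{vY_m}$ and $u=\sqrt n(e^{v/\sqrt n}-1)$. The Poisson generating function gives $E\ell_mY_m=up_m$ and $E|\ell_m|^2=e^{|u|^2p_m}$. Thus $1+uY_m$ is the projection of $\ell_m$ on the span of $1$ and $Y_m$, and
$$\|\ell_m-1\|\le C|v|\sqrt{p_m},\qquad\|\ell_m-1-uY_m\|\le C|v|^2p_m .$$
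By Cauchy–Schwarz,
$$\begin{aligned}Ef_m\ell_m&=Ef_m+zuEH_mY_m+zEH_m(\ell_m-1-uY_m)+E(f_m-1-zH_m)(\ell_m-1)\\&=1+z^2EH_m^2/2+zuEH_mY_m+O(\delta|z|t_m^2).\end{aligned}$$
In particular $|Ef_m\ell_m-1|\le C\delta|z|t_m\le1/2$, so taking logarithms adds an error of the same order. Summation gives
$$K=n\Big(e^{v/\sqrt n}-1-\frac v{\sqrt n}\Big)+\frac{\rho z^2}2+\alpha zu+O\Big(\frac{|z|(|z|^2+|w|^2)}W\Big).$$
The first three terms equal $v^2/2+\rho z^2/2+\alpha zv=(z^2+w^2)/2$, up to $O((|w|^3+|\alpha z|^3)/\sqrt n)$. Now use (4.5). ∎

By Assertion 1, for $|z|\le cD$ the function $K(z,\cdot)$ has a stationary point $w(z)$ with $|w(z)|\le|z|$, and
$$\Lambda(z):=K(z,w(z))=z^2/2+O(|z|^3/W).$$
Apply Assertion 1 again, with $r(x,w)=\Lambda(x+w)-(x+w)^2/2$. For $|x|\le cD$ it gives a solution $t=x+O(|x|^2/D)$ of $\Lambda'(t)=x$, and
$$M^*(x):=\Lambda(t)-tx+x^2/2=O(|x|^3/W).\tag{4.7}$$
Since $K$ agrees with $\mathcal K$ up to degree $q$, the analytic function $M^*$ agrees with the Cramér series up to degree $q$. Cauchy's estimate with $q=j+3$ gives
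$$|\mu_j|\le CW^{-1}(C/D_{j+3})^j,\qquad j+3\le k_n/2.\tag{4.8}$$

From now on $q=k$. By (iv), $D_k\ge c\Upsilon$ and $p_{\max}\le C\Upsilon^{-2}$. We also have $(2k)!\le2\Upsilon^{2(2k-2)}$ and $\delta\Upsilon^{2+2\nu}\le\Upsilon/\rho$. So (4.4) shows that, for $T=C\Upsilon$ with $C$ large,
$$\sum E(H_m/T)^{2k}\le e^{-2k}/\rho.\tag{4.9}$$
Let $\hat H_m=H_mI\{|H_m|\le T\}$, and let $\hat R$ be $\sum\hat H_m$ evaluated at $(\eta_m)$ in place of $(\xi_m)$. By (4.2) and (4.9),
$$P\{\hat R\ne(R_N-A_N)/\sigma_N\}\le Ce^{-2k}.\tag{4.10}$$

**Proposition 4.1.** *There is $\varepsilon>0$ such that $|e^{-\Lambda(z)}Ee^{z\hat R}-1|\le1/2$ for all complex $|z|\le\varepsilon\Upsilon$.*

**Proof.** If $|z|T\le k/2$, then treating $|H_m|\le T$ and $|H_m|>T$ separately gives
$$|e^{z\hat H_m}-f_m|\le e^{k/2}\min\big(|H_m/T|^k,|H_m/T|^{k+1}\big).$$
Write $\ell_m=1+(\ell_m-1)$ and use Cauchy–Schwarz and (4.9). For $|z|,|w|\le c\Upsilon$,
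$$\sum|E(e^{z\hat H_m}-f_m)\ell_m|\le e^{k/2}\sum\|(H_m/T)^k\|\Big(\frac{d_m}T+C|v|\sqrt{p_m}\Big)\le C\Upsilon e^{-k/2}.$$
Put $G_m(z,w)=e^{z\hat H_m+(w-\alpha z)Y_m}$. As $|Ef_m\ell_m|\ge1/2$, we obtain, uniformly in this domain,
$$\prod EG_m(z,w)=e^{K(z,w)}(1+o(1)).\tag{4.11}$$

Since $\sum Y_m=0$ on $\{S=n\}$, Fourier inversion gives, for every complex $w$,
$$Ee^{z\hat R}=\frac1{2\pi\sqrt n\,P\{S=n\}}\int_{-\pi\sqrt n}^{\pi\sqrt n}\prod EG_m(z,w+iy)\,dy.$$
The factor in front tends to $(2\pi)^{-1/2}$. Take $w=w(z)$ and fix a small $c_1>0$.

*The range $|y|\le c_1\Upsilon$.* Here $|K_{ww}-1|\le1/4$ by Assertion 1, so
$$|K(z,w+iy)-\Lambda(z)+y^2/2|\le y^2/8.$$
By (4.11), the contribution of this range, divided by $e^{\Lambda(z)}$, differs from 1 by at most
$$\frac1{\sqrt{2\pi}}\int e^{-y^2/2}(e^{y^2/8}-1)\,dy+o(1)=\sqrt{4/3}-1+o(1)<\frac14 .$$

*The range $c_1\Upsilon<|y|\le\pi\sqrt n$.* Let $F_m=G_m(z,w)/EG_m(z,w)$ and $b_m=\|F_m-1\|$, so that $\|F_m\|^2=1+b_m^2$. Since $|G_m(z,w)|^2=G_m(2\operatorname{Re}z,2\operatorname{Re}w)$, relations (4.6) and (4.11) give
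$$\prod\|F_m\|^2\le2e^{C\varepsilon^2\Upsilon^2}.\tag{4.12}$$

Let $\psi_m=|Ee^{iyY_m}|\le e^{-2p_my^2/\pi^2}$. Because $p_m\Upsilon^2\le C$, we have $1-\psi_m^2\ge cp_m\Upsilon^2$. Two uses of Cauchy–Schwarz give
$$|EF_me^{iyY_m}|\le\psi_m+b_m\sqrt{1-\psi_m^2}\le\sqrt{1+2b_m^2}\sqrt{\frac{1+\psi_m^2}2}\le\|F_m\|^2e^{-cp_m\Upsilon^2}.\tag{4.13}$$

Split the cells into three groups, each of probability at least $1/4$. For a group $I$, put $F_I=\prod_IF_m$ and $S_I=\sum_I\xi_m$. Parseval's identity, Cauchy–Schwarz and (4.1) give
$$\int_{-\pi\sqrt n}^{\pi\sqrt n}\prod_I|EF_me^{iyY_m}|^2dy=2\pi\sqrt n\sum_j|E(F_I;S_I=j)|^2\le C\prod_I\|F_m\|^2 .$$
Use (4.13) on one group, and Cauchy–Schwarz in $y$ with this bound on the other two. By (4.11) and (4.12), the range contributes at most $C|e^{\Lambda(z)}|e^{(C\varepsilon^2-c)\Upsilon^2}$. The constants do not depend on $\varepsilon$, so this is $o(|e^{\Lambda(z)}|)$ for small $\varepsilon$. ∎

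**Proof of Theorem 2.1.** Proposition 4.1 and Assertion 2 give
$$P\{\hat R>x\}=(1-\Phi(x))e^{M^*(x)}\big(1+O((1+x)/\Upsilon)\big),\qquad0\le x\le c\Upsilon .$$
For small $c$ the main term exceeds a constant multiple of $e^{-x^2}$, so (4.10) is absorbed in the remainder. By (4.7) and Cauchy's estimate, the terms of $M^*$ of degree above $k$ sum to $O(\Upsilon^22^{-k})$. This proves (2.1) for $\nu=0$.

Let $\nu>0$ and $1/\nu-1\le j\le k-3$. By (4.8),
$$|\mu_j|x^{j+3}\le(Cx/\Upsilon)^{j+3}Q_j,\qquad Q_j=\Upsilon^{2-2\nu}(\Upsilon/D_{j+3})^j .$$
If $\nu\ge1$, then $Q_j\le C^j$. If $\nu<1$, then $\nu^*j\ge1-\nu$, and (iv) gives $\Upsilon/D_{j+3}\le C((j+3)/\Upsilon^2)^{\nu^*}$. Hence $Q_j\le C^j(j+3)$. In both cases these terms sum to $O(x/\Upsilon)$, which proves (2.1).

Replacing $h_m$ by $-h_m$ gives (2.2). The bound (2.3) follows from (4.8) and $D_{j+3}\ge c\Upsilon$. ∎

**Proof of Corollary 2.1.** Let $\xi_m'$ be an independent copy of $\xi_m$. The difference $h_m(\xi_m)-h_m(\xi_m')$ vanishes outside an event of probability at most $2np_m$. Hence $d_m^4\le Cnp_mEH_m^4\le Cnp_m\delta^2d_m^2$. Together with $d_m\le C\delta$, this gives $\rho\le C\delta^2\min(n,N)$, that is, $\rho^3W^2\le C\min(n,N)$. So $W=O(\Delta)$, which implies (iv). ∎

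**Proof of Corollary 2.2.** If $\rho\le\Upsilon^2$, then (iv) holds. Otherwise $\delta\le\Upsilon^{-3-2\nu}$. Let $I=\{m:\alpha^2p_m>\Upsilon^{-2}\}$. For $m\in I$ we have $\|X_m\|\ge|\alpha|\sqrt{p_m}/2$, while $\sum\|X_m\|^2=1$. Thus $\alpha^2\sum_Ip_m\le4$ and $|I|\le4\Upsilon^2$.

The sum $U=\sum_IH_m$ has $\|U\|\le C\Upsilon\delta$. By (ii) and (4.3),
$$EU^{2k}\le((2k)!)^{1+\nu}(2\delta)^{2k}e^{\|U\|^2/\delta^2}\le(C/\Upsilon)^{2k}.$$
Replace $h_m$ by $Eh_m(\xi_m)$ for $m\in I$. By (4.2), this moves $R_N/\sigma_N$ by $O(1/\Upsilon)$ outside an event of probability $Ce^{-2k}$. It keeps $A_N$, and multiplies $\sigma_N$ and $\tilde\sigma_N$ by $1+O(\|U\|)=1+O(\Upsilon^{-2})$. Indeed, these are the $L^2$ distances from $\sum h_m(\xi_m)$ to the affine functions of $S$ and to the constants.

Now subdivide the cells of $I$ finely. This changes neither the new statistic nor its Cramér series, and makes (iv) true. Apply Theorem 2.1 at points $x+O(1/\Upsilon)$, using the opposite tail if such a point is negative. By (4.8), the shift changes the main term by a factor $1+O((1+x)/\Upsilon)$. ∎

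**Proof of Corollary 2.3.** Here (4.4) holds for all $s$, with $\nu=0$, $V_n=1$ and $d_m=C/\sqrt N$. Also $W\asymp\Delta\asymp\sqrt N$. So the proof of Theorem 2.1 applies, and (4.8) holds for every $j$. ∎

**Proof of Proposition 2.1.** (a) Let $p_m=1/N$, $\lambda=n/N$ and $k_n=\lfloor N^{1/3}\rfloor$. Put
$$h_m(x)=2\lambda-x\ \text{ if }|x-\lambda|\le N^{-2}\sqrt\lambda,\qquad h_m(x)=x\ \text{ otherwise}.$$
First fix $N$ and let $\lambda\to\infty$. The pair $(\xi_m-\lambda,\,h_m(\xi_m)-\lambda)/\sqrt\lambda$ converges, with all moments, to $(Z,Z')$. Here $Z$ is standard normal, and $Z'$ is $Z$ with its sign reversed on $\{|Z|\le N^{-2}\}$. So $Z'$ is also standard normal, and $|EZZ'|<1$. Therefore
$$\sigma_N^2\asymp\tilde\sigma_N^2\asymp\lambda,\qquad \mathcal C_s(h_m(\xi_m))=o(\lambda^{s/2})\quad(s\ge3).$$

For large $\lambda$, condition (ii) thus holds with $V_n$ defined by $W=N^{1+2\nu}$. Moreover $E(\xi_m-\lambda)^2h_m^s(\xi_m)\le2\lambda Eh_m^s(\xi_m)$ for $s\le k_n$, and $P\{|\eta_m-\lambda|\le N^{-2}\sqrt\lambda\}\le2N^{-2}$.

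Now let $N\to\infty$ slowly enough with $n$. Then (i) holds with $a=0$, $b=1$, and $\Upsilon=k_n^{1/2}\to\infty$. But $P\{R_N=n\}\ge1-2/N$. Hence $P\{R_N>A_N\}$ and $P\{R_N<A_N\}$ cannot both tend to $1/2$.

(b) Let $n=2L^2$. Take $L^2$ light cells with $np_m=1$ and $h_m(x)=I\{x=0\}$. Take $L$ heavy cells with $np_m=L$ and $h_m(x)=L^{1/6}I\{x=L\}$. Direct calculation gives $\tau_n=-1/(2e)$, $\sigma_N\asymp\tilde\sigma_N\asymp L$ and $|\alpha|\asymp1$.

Condition (i) holds with $a=b=0$ and $k_n=\lfloor L/\ln L\rfloor$. As in Section 3.3, (ii) and (iii) hold with $V_n=CL^{1/6}$, both for $\nu=0$ and for $\nu=1/3$. In both cases $\Upsilon=k_n^{1/2}$. Since $\Delta\asymp\sqrt L$, Theorem 2.1 applies with $\nu=0$.

Suppose that (2.1) also held with $\nu=1/3$, where the exponent has degree at most 4. Then $M_{0,n}-M_{1/3,n}$ would be bounded on $[0,x_0]$, where $x_0=L^{0.49}$. By (4.8), the terms above some fixed degree sum to $o(1)$ there. A polynomial of fixed degree that is bounded on $[0,x_0]$ has each term bounded there. So $\mu_2x_0^5=O(1)$.

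We now compute $\mu_2$. For a heavy cell put $\theta=P\{\xi_m=L\}\asymp L^{-1/2}$ and $\gamma=L^{1/6}/\sigma_N\asymp L^{-5/6}$. Then
$$\log Ee^{zH_m+vY_m}=\log Ee^{vY_m}-z\gamma\theta+\log\Big(1+\frac{\theta(e^{z\gamma}-1)}{Ee^{vY_m}}\Big).$$
By Cauchy's estimate, a joint cumulant of $(H_m,Y_m)$ of order $s\le5$ containing $i\ge1$ copies of $H_m$ sums over the heavy cells to $O(L^{(1-s)/2-i/3})$. For $s=5$ and $i=1$ the sum equals
$$L\gamma\theta(3p_{\max}^2-p_{\max}/n)\asymp L^{-7/3}.$$
The light cells, and the cumulants of the $Y_m$ alone, contribute $O(L^{2-s})$. Thus $\kappa_{50}\asymp L^{-7/3}$, while the $\kappa_{il}$ of orders 3 and 4 are $O(L^{-1})$ and $O(L^{-11/6})$.

The difference $\mu_2-\kappa_{50}/120$ is a fixed combination of products of cumulants of orders $(3,4)$ and $(3,3,3)$. Hence $\mu_2\asymp L^{-7/3}$ and $\mu_2x_0^5\to\infty$, a contradiction. ∎

## Appendix

**Assertion 1.** *Let $0<D\le W$. Let $r(z,w)$ be analytic for $|z|,|w|\le c_0D$, real for real arguments, and $O(|z|^3/W+|w|^3/D)$. Then $|r_{ww}|\le1/4$ for $|z|,|w|\le\beta D$, with a constant $\beta>0$. For $|z|\le cD$, the function $w^2/2+r(z,w)$ has a stationary point $w(z)=O(|z|^2/D)$, analytic in $z$ and real for real $z$. The stationary value is $O(|z|^3/W)$.*

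**Proof.** Cauchy's estimate gives $|r_{ww}|\le C\beta$. On the circle of radius $\omega=|z|(D/W)^{1/3}$ it gives $|r_w(z,0)|\le C\omega^2/D$. So, for small $c$, the map $w\mapsto-r_w(z,w)$ is a contraction of the disc $|w|\le\beta D$. Its iterates from 0 converge uniformly to $w(z)$, and $|w(z)|\le C\omega^2/D\le\omega$. The stationary value is $O(\omega^3/D)=O(|z|^3/W)$. ∎

We use Esseen's inequality (Feller, 1971, Section XVI.3). If distribution functions $F,G$ have characteristic functions $f,g$, and $G$ has a bounded density, then for every $U>0$
$$\sup|F-G|\le\frac1\pi\int_{-U}^U\Big|\frac{f(y)-g(y)}y\Big|\,dy+\frac{24\sup G'}{\pi U}.$$

**Assertion 2.** *Let $Z$ be a bounded random variable, $\varepsilon>0$ a constant and $\Upsilon\to\infty$. On $|z|\le\varepsilon\Upsilon$, let $\Lambda$ be analytic, real for real $z$, and such that*
$$\Lambda(z)=z^2/2+O(|z|^3/\Upsilon),\qquad|e^{-\Lambda(z)}Ee^{zZ}-1|\le1/2 .$$
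*For $0\le x\le c\Upsilon$, let $t=x+O(x^2/\Upsilon)$ be the real solution of $\Lambda'(t)=x$. Then*
$$P\{Z>x\}=(1-\Phi(x))\,e^{\Lambda(t)-tx+x^2/2}\big(1+O((1+x)/\Upsilon)\big).$$

**Proof.** Write $Ee^{zZ}=e^{\Lambda(z)+B(z)}$, where $B$ is analytic, $|B|\le1$ and $B(0)=0$. By Cauchy's estimate, $B'$ and $\Lambda'''$ are $O(1/\Upsilon)$ on $|z|\le\varepsilon\Upsilon/2$. Hence $B(t)=O(x/\Upsilon)$ and $b^2:=\Lambda''(t)=1+O(x/\Upsilon)$.

Under $dQ=e^{tZ}dP/Ee^{tZ}$, the characteristic function of $Z-x$ is
$$\exp\{-b^2y^2/2+O((|y|+|y|^3)/\Upsilon)\},\qquad|y|\le c\Upsilon.$$
It differs from $e^{-b^2y^2/2}$ by at most $C(|y|+|y|^3)e^{-y^2/4}/\Upsilon$. By Esseen's inequality, the distribution function of $Z-x$ under $Q$ is within $O(1/\Upsilon)$ of $\Phi(\cdot/b)$. The function $e^{-ty}I\{y>0\}$ has total variation at most 2, so
$$P\{Z>x\}=e^{\Lambda(t)+B(t)-tx}E_Q\big(e^{-t(Z-x)};Z>x\big)=e^{\Lambda(t)+B(t)-tx}\big(J(bt)+O(1/\Upsilon)\big),$$
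where $J(s)=\int_0^\infty e^{-sy}d\Phi(y)=e^{s^2/2}(1-\Phi(s))$. Since $J(s)$ decreases and $sJ(s)$ increases, $J(bt)=J(x)(1+O(x/\Upsilon))$. The bound $J(x)\ge c/(1+x)$ completes the proof. ∎
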